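# Local minimizers of nondegenerate, strongly convex cardinality-constrained problems: O(α log n) convex programs suffice from any feasible point

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of computing true local minimizers of *mathematical programs with cardinality constraints* (MPCaC). There are $n$ variables, at most $\alpha$ of them nonzero, and a feasible point is given. The side constraints are convex and *nondegenerate*, in the sense of a linear independence condition that admits sign constraints. For a smooth strongly convex objective, we obtain a local minimizer at least as good as the given point by solving at most $\alpha(\lceil\log_2 n\rceil+1)+2$ convex programs. For rational strictly convex quadratic programs, and for rational linear programs with finite value, this takes polynomial time. The result extends to nondegenerate problems in which up to $\alpha$ constraints may be violated, such as value-at-risk minimization.

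With the same nondegeneracy and feasible start, $\varepsilon$-approximate Bouligand stationarity for a nonconvex objective that is bounded below and has a Lipschitz gradient costs $O(\varepsilon^{-2}\alpha\log n)$ convex projections. For convex objectives with Lipschitz gradient over polytopes, randomization makes the cost polynomial in $\log(1/\varepsilon)$.

Two hardness results delimit the theory. The task becomes NP-hard if nondegeneracy is weakened to the Mangasarian–Fromovitz and constant rank conditions together. It becomes PLS-hard if local minimality is strengthened to coordinate-wise minimality.

## 1 Introduction

We consider mathematical programs with cardinality constraints (MPCaC), written as

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad l\le x\le u,\quad \|x\|_0\le\alpha. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, the components of $g$ are convex, and $h:\mathbb R^n\to\mathbb R^p$ is affine. The bounds may be infinite, $\|x\|_0$ counts the nonzero entries of $x$, and $0<\alpha<n$ is an integer. Long-only portfolio selection is a typical instance. Deciding feasibility of (1) is NP-hard [4], so a feasible point $x^0$ will be part of the input.

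Since global minimization is out of reach, much of the MPCaC literature asks which optimality condition an algorithm can guarantee. The continuous reformulation of [7] leads to M-stationarity, that is, to the KKT conditions of the *tightened problem* in which all zero entries of the point are frozen. Medeiros, Ribeiro, Sachine and Secchin [17] add a second-order condition, MPCaC-WSONC. They prove that feasible limit points of an augmented Lagrangian method satisfy it under a relaxed constant rank condition (MPCaC-RCRCQ) and a Łojasiewicz-type inequality. They argue that MPCaC is closer to standard nonlinear programming than to optimization with complementarity constraints, and they ask for methods working only with $x$.

These conditions ignore the zero entries. They hold at the origin whenever it is feasible, and for convex data MPCaC-WSONC adds nothing to M-stationarity. The condition that excludes every feasible first-order descent direction is Bouligand (B-)stationarity, which for convex $f$ is exactly local minimality.

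Several methods reach B-stationary points. Projected gradient accumulates at them [19], but it needs projections onto the feasible set, which are NP-hard for (1). Birgin and Martínez [5, 6] obtain B-stationary limit points, under a linear independence condition when general constraints are present. For symmetric sets, Beck and Hallak [3] give a finite procedure that enlarges the support and reoptimizes. To our knowledge, no polynomial bound was available for (1), even for nondegenerate strictly convex quadratic programs. The obstacle is that reoptimization can expel earlier entries from the support. In fact, the natural insertion method contains the simplex method and inherits its exponential examples (Example 1). For comparison, finding a local minimizer of a nonconvex quadratic over a polytope is NP-hard [1].

In this paper we show that, for nondegenerate constraints and strongly convex $f$, a local minimizer $\bar x$ with $f(\bar x)\le f(x^0)$ costs at most

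$$K(\alpha,n)=\alpha\big(\lceil\log_2n\rceil+1\big)+2$$

convex programs in the variable $x$. The bound involves no condition number and no quantitative measure of nondegeneracy. Each round of the method uses bisection to find one index that can never leave the support again. The result matters most when zeros are stable, as they are under sign constraints. Without such constraints, minimizing over $\alpha$ fixed coordinates often gives a full support at once.

Our tools are related to the theory of LP-type problems. The union property of Sect. 2 is a relative of the locality axiom, and our permanent indices correspond to the enforced constraints of Matoušek, Sharir and Welzl [16]. The closest earlier idea is Matoušek's argument connecting bases of consecutive levels [15]. In our language, it says that optimally deleting one index from a support removes exactly one nonzero entry. Repeating this finds a local minimizer if all the subproblems encountered are feasible. It makes no use of $x^0$, however, and so guarantees neither feasibility nor descent. Descent is what allows our method to replace the projection in a gradient scheme.

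The paper is organized as follows. Sect. 2 introduces the union property and derives it from nondegeneracy. Sect. 3 presents the method and the main theorem. Sect. 4 treats approximate stationarity for general smooth objectives. Sect. 5 contains the hardness results, and Sect. 6 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $I_g(x)=\{j\mid g_j(x)=0\}$. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$th canonical vector, and $1_S$ is the indicator vector of $S$. The normal cone to an interval $J$ at $t$ is $\mathcal N_J(t)$.

## 2 Local minimizers and the union property

Let $C=\{x\mid g(x)\le0,\ h(x)=0,\ l\le x\le u\}$. Given closed convex sets $C_1,\dots,C_N$, with $N>\alpha$, consider

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in C,\quad |V(x)|\le\alpha,\qquad\text{where } V(x)=\{i\in[N]\mid x\notin C_i\}. \tag{2}$$

We use two models.

- **Sparsity model.** Here $N=n$ and $C_i=\{x\mid x_i=0\}$. Then $V(x)$ is the support of $x$, and (2) is (1).
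- **Discarding model.** Here $C_i=\{x\mid c_i(x)\le0\}$, with $c_i$ convex and continuously differentiable. Up to $\alpha$ constraints may be violated, as in sampled chance-constrained programs [8].

Let $\Omega$ be the feasible set of (2), and let $\mathcal T(x)$ be its Bouligand tangent cone at $x$.

**Definition 1.** *A point $x\in\Omega$ is* $\varepsilon$-stationary *if $\nabla f(x)^Td\ge-\varepsilon\|d\|$ for all $d\in\mathcal T(x)$.*

For $\varepsilon=0$ this is B-stationarity. Near $x$, the set $\Omega$ is a finite union of convex sets containing $x$. Hence B-stationarity and local minimality coincide when $f$ is convex.

For $W\subset[N]$, define the convex set

$$F(W)=\{x\in C\mid V(x)\subset W\}=C\cap\bigcap_{i\notin W}C_i,$$

and let $\mathrm P(W)$ be the problem of minimizing $f$ over $F(W)$. Note that $F(W)$ grows with $W$, and that $\mathrm P(W)$ has no cardinality constraint.

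**Lemma 1.** *Let $\bar x\in\Omega\cap F(W)$, and suppose that $|V(\bar x)|=\alpha$ or $W=[N]$. Then all points of $\Omega$ near $\bar x$ belong to $F(W)$. In particular, if $\bar x$ solves $\mathrm P(W)$, then it is a local minimizer of (2).*

*Proof.* The case $W=[N]$ is immediate. Suppose that $|V(\bar x)|=\alpha$. As the sets $C_i$ are closed, $V(x)\supset V(\bar x)$ for $x$ near $\bar x$. If also $x\in\Omega$, then $V(x)=V(\bar x)\subset W$. □

The next property is the structural fact on which the method rests.

**Definition 2.** *Problem (2) has the* union property *if, for all $A,B\subset[N]$, every point of $\Omega$ that solves both $\mathrm P(A)$ and $\mathrm P(B)$ also solves $\mathrm P(A\cup B)$.*

We derive it from a linear independence condition.

**Definition 3.** *The constraints are* nondegenerate *if, at every $x\in\Omega$, the vectors $\nabla g_j(x)$, $j\in I_g(x)$, and $\nabla h_j(x)$, $j\in[p]$, form a linearly independent family together with*

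- *in the sparsity model, the vectors $e_i$ with $x_i\in\{0,l_i,u_i\}$;*
- *in the discarding model, the vectors $e_i$ with $x_i\in\{l_i,u_i\}$ and the vectors $\nabla c_i(x)$ with $c_i(x)=0$.*

Without bounds, the first case is MPCaC-LICQ [9, 17] at all feasible points. With bounds it is weaker, because $e_i$ is counted only once when $x_i=0=l_i$. Thus boxes, the nonnegative orthant and the simplex $\{x\ge0\mid\sum_ix_i=1\}$ are all nondegenerate in the sparsity model.

**Lemma 2.** *If $f$ is convex and the constraints are nondegenerate, then the union property holds.*

*Proof.* Consider first the sparsity model, and let $x\in\Omega\cap F(W)$. Once redundant bounds are omitted, $\mathrm P(W)$ satisfies the standard LICQ at $x$. By convexity, $x$ solves $\mathrm P(W)$ if and only if there is a pair $(\mu,\lambda)$ with

$$\mu\ge0,\quad\mu^Tg(x)=0,\quad-\big(\nabla f(x)+\nabla g(x)\mu+\nabla h(x)\lambda\big)_i\in\mathcal N_{[l_i,u_i]}(x_i)\quad\text{for all } i\in W. \tag{3}$$

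Suppose that $(\mu,\lambda)$ satisfies (3) for $A$ and that $(\mu',\lambda')$ satisfies it for $B$. If $x_i\notin\{0,l_i,u_i\}$, then $i\in A\cap B$ and the normal cone in (3) is $\{0\}$. Therefore

$$\nabla g(x)(\mu-\mu')+\nabla h(x)(\lambda-\lambda')$$

is a combination of the $e_i$ with $x_i\in\{0,l_i,u_i\}$. Nondegeneracy gives $(\mu,\lambda)=(\mu',\lambda')$, and this pair satisfies (3) for $A\cup B$.

In the discarding model, the KKT conditions of $\mathrm P(A)$ and of $\mathrm P(B)$ both express $-\nabla f(x)$ in the independent family of Definition 3. The two expressions must agree. So the coefficient of $\nabla c_i(x)$ vanishes for all $i\in A\cup B$, and $x$ is a KKT point of the convex problem $\mathrm P(A\cup B)$. □

For arbitrary convex constraints in (1), the union property holds for almost every right-hand side. The bounds are not perturbed.

**Lemma 3.** *Let $f$ be convex, and replace $g(x)\le0$, $h(x)=0$ in (1) by $g(x)\le b$, $h(x)=b'$. Then the union property holds for Lebesgue almost every $(b,b')$.*

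*Proof.* The optimal value $v_W(b,b')$ of $\mathrm P(W)$ is a convex function of $(b,b')$. At a solution of $\mathrm P(W)$, the pairs satisfying (3), with $g-b$ in place of $g$, are exactly the elements of $-\partial v_W(b,b')$ [20, Theorems 28.3 and 29.1].

The boundary of the convex set $\operatorname{dom}v_W$ has measure zero. If $v_W$ is finite at an interior point of its domain, then it is proper, and it is differentiable almost everywhere in that interior [20, Theorem 25.5]. There are finitely many sets $W$. So, for almost every $(b,b')$, each solvable $\mathrm P(W)$ has exactly one multiplier pair.

Fix such a $(b,b')$, and let $x$ solve $\mathrm P(A)$ and $\mathrm P(B)$. Then $x$ solves $\mathrm P(A\cap B)$, and both multiplier pairs satisfy (3) for $A\cap B$. They therefore coincide, and (3) holds for $A\cup B$. □

## 3 A method that reaches local minimizers

We make the following assumptions.

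- **(H1)** Each $\mathrm P(W)$ has at most one solution. It has one whenever $F(W)\neq\emptyset$ and $|W|\le\alpha$.
- **(H2)** The union property holds.

Both hold if $f$ is strongly convex and the constraints are nondegenerate.

Denote the solution of $\mathrm P(W)$, when it exists, by $x(W)$. We call $W$ *light* if $x(W)$ exists and $|V(x(W))|\le\alpha$, and *heavy* otherwise. One convex program decides which is the case. A light set may have many more than $\alpha$ elements, and it may contain a heavy set.

---

**Algorithm 1** Support bisection

Let $x^0\in\Omega$ be given.

**Step 0.** (Initialization) If $[N]$ is light, return $x([N])$. Otherwise set $W\leftarrow[N]$ and $L\leftarrow V(x^0)$.

**Step 1.** (Reoptimization) Set $x\leftarrow x(L)$. If $|V(x)|=\alpha$, return $x$.

**Step 2.** (Bisection) While $|W\setminus L|>1$, choose $M$ with $L\subset M\subset W$ and $|M\setminus L|=\lfloor|W\setminus L|/2\rfloor$, and do the following.

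- If $M$ is heavy, set $W\leftarrow M$.
- If $M$ is light, set $L\leftarrow M$ and $x\leftarrow x(M)$, and return $x$ if $|V(x)|=\alpha$.

**Step 3.** (Insertion) Let $j$ be the only element of $W\setminus L$. Set $L\leftarrow V(x)\cup\{j\}$ and go to Step 1.

---

The set $W$ is never enlarged. We now prove the main result.

**Theorem 1.** *Assume (H1) and (H2), and let $x^0\in\Omega$. Algorithm 1 returns a local minimizer $\bar x$ of (2) with $f(\bar x)\le f(x^0)$, after solving at most*

$$K(\alpha,N)=\alpha\big(\lceil\log_2N\rceil+1\big)+2$$

*problems $\mathrm P(\cdot)$. Moreover, either $|V(\bar x)|=\alpha$, or $\bar x$ minimizes $f$ over all of $C$.*

*Proof.* The claim is clear if the algorithm stops in Step 0, so suppose that it does not. We first check that the following relations are maintained:

$$L\subset W,\qquad L\text{ is light},\qquad W\text{ is heavy}. \tag{4}$$

Step 2 preserves them by construction. On entering Step 1, either $L=V(x^0)$, or $L=V(x)\cup\{j\}$ with $|V(x)|<\alpha$. In both cases $L\subset W$, $|L|\le\alpha$, and $F(L)$ contains the previous iterate. By (H1), $x(L)$ exists, and so $L$ is light. This proves (4). In particular $L\ne W$, so Step 3 is well defined.

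Each iterate lies in $\Omega$ and solves a problem for which the preceding iterate is feasible. Hence the objective values never increase. By Lemma 1, any returned point is a local minimizer. It remains to bound the work.

Consider one execution of Step 3. Let $W$, $x$ and $j$ be its data, so that $x=x(W\setminus\{j\})$. Let $x'=x(V(x)\cup\{j\})$ be the next iterate. We claim that

$$f(x')<f(x). \tag{5}$$

Otherwise $x$ solves both $\mathrm P(W\setminus\{j\})$ and $\mathrm P(V(x)\cup\{j\})$. The union of these two index sets is $W$, so $x$ solves $\mathrm P(W)$ by (H2). By uniqueness $x(W)=x$, and then $W$ is light, contrary to (4).

Now let $y$ be $x'$ or any later iterate. Since the upper set only shrinks, $V(y)\subset W$. By (5),

$$f(y)<f(x)=\min\{f(z)\mid z\in F(W\setminus\{j\})\}.$$

Thus $y\notin F(W\setminus\{j\})$, which means that $j\in V(y)$. In other words, *an index inserted in Step 3 belongs to $V(y)$ for every subsequent iterate $y$.*

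Step 3 always selects an index outside the current $V(x)$, so the selected indices are distinct. After $\alpha$ executions of Step 3, the point computed in Step 1 therefore has $|V(x)|=\alpha$, and the algorithm stops.

Step 0 solves one problem, and Step 1 is executed at most $\alpha+1$ times. Step 2 is executed at most $\alpha$ times. Each of its iterations reduces $s=|W\setminus L|$ to at most $\lceil s/2\rceil$, so one execution solves at most $\lceil\log_2N\rceil$ problems. Adding these counts gives the bound. □

**Remark 1.** The proof uses only (H1), (H2) and the closedness of the sets $C_i$. By Lemma 3, for strongly convex $f$ the theorem applies to (1) for almost every right-hand side, with no constraint qualification. If each equality is written as two inequalities and the right-hand sides are increased by small independent uniform random amounts, then $x^0$ stays feasible. The output is then, almost surely, an exact local minimizer of the relaxed problem.

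**Corollary 1.** *In either model, let the constraint functions be affine, with rational coefficients and bounds, and let the constraints be nondegenerate. Let $f$ be a rational strictly convex quadratic, or a rational linear function bounded below on $\Omega$. Given a rational $x^0\in\Omega$, a local minimizer $\bar x$ with $f(\bar x)\le f(x^0)$ can be computed exactly in polynomial time.*

*Proof.* Convex quadratic programs can be solved exactly in polynomial time [13], and the data of each $\mathrm P(W)$ are part of the input. So the strictly convex case follows from Lemma 2 and Theorem 1.

For linear $f$, let $x(W)$ be the least-norm solution of $\mathrm P(W)$, and call $W$ heavy if $\mathrm P(W)$ is unbounded. This test takes polynomial time. We compare the resulting run with the run for $f_\theta=f+\theta\|\cdot\|^2$.

- If $\mathrm P(W)$ is solvable, then $x(W)$ minimizes $f_\theta$ over $F(W)$ for all small $\theta>0$ [14].
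- If $\mathrm P(W)$ is unbounded, the minimum of $f_\theta$ over $F(W)$ tends to $-\infty$ as $\theta\downarrow0$. Since $f_\theta\ge\inf_\Omega f$ on $\Omega$, the set $W$ is heavy for $f_\theta$ when $\theta$ is small.

There are finitely many sets $W$, so the two runs coincide for all small $\theta$. Theorem 1 gives the bound on the number of subproblems, and $f_\theta(\bar x)\le f_\theta(x^0)$. Letting $\theta\downarrow0$ gives descent. Lemma 1 gives local minimality for $f$. □

**Corollary 2.** *Let $q(z)$ be the $(\alpha+1)$st largest of $N$ rational affine functions $\varphi_i(z)$, and let $Z$ be a rational polytope. Suppose that the discarding model in the variables $(z,t)$, with $C=Z\times\mathbb R$ and $c_i(z,t)=\varphi_i(z)-t$, is nondegenerate. From any rational $z^0\in Z$, a local minimizer $\bar z$ of $q$ on $Z$ with $q(\bar z)\le q(z^0)$ can be computed in polynomial time.*

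*Proof.* We have $\Omega=\{(z,t)\mid z\in Z,\ t\ge q(z)\}$. Apply Corollary 1 with objective $t$, starting at $(z^0,q(z^0))$. A local minimizer $(\bar z,\bar t)$ satisfies $\bar t=q(\bar z)$. As $q$ is continuous, $\bar z$ is a local minimizer of $q$. □

When the $\varphi_i$ are scenario losses, $q$ is the empirical value-at-risk.

The next example shows that insertion and reoptimization, without bisection, can be exponentially slow.

**Example 1.** Take a Klee–Minty program [12] in standard form, with $\nu$ equations and $2\nu$ nonnegative variables. Its $2^\nu$ vertices are nondegenerate, and Dantzig's rule visits them all. Add two variables in $[0,1]$, each with cost $-\theta<0$, and set $\alpha=\nu+1$. The constraints are nondegenerate in the sense of Definition 3. The minimizer over $C$ has $\nu+2$ nonzero entries, so it is infeasible for (1).

Start at the initial vertex with the new variables equal to zero. Repeatedly add to the support the index with the most negative reduced cost, and reoptimize. For small $\theta$, the first $2^\nu-1$ steps are exactly Dantzig's pivots. All these iterates are M-stationary and satisfy MPCaC-WSONC, yet none is a local minimizer. Algorithm 1 needs $O(\nu\log\nu)$ subproblems. □

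## 4 Approximate stationarity for smooth objectives

Applied to a squared distance, Algorithm 1 computes a *local* projection onto $\Omega$ that is at least as good as a given feasible point. This is enough for a gradient method, so $f$ need not be convex.

**Theorem 2.** *In either model, let the constraints be nondegenerate. Suppose that $\nabla f$ is $\Lambda$-Lipschitz on $C$, with $\Lambda>0$, and that $f\ge f_{\rm low}$ on $\Omega$. Given $x^0\in\Omega$ and $\varepsilon>0$, an $\varepsilon$-stationary point with value at most $f(x^0)$ is obtained in at most*

$$1+18\Lambda\big(f(x^0)-f_{\rm low}\big)/\varepsilon^2$$

*iterations. Each uses one gradient evaluation and at most $K(\alpha,N)$ Euclidean projections onto convex sets $F(W)$.*

*Proof.* Obtain $x^{k+1}$ by applying Algorithm 1, started at $x^k$, to

$$m_k(x)=\nabla f(x^k)^T(x-x^k)+\Lambda\|x-x^k\|^2 .$$

Its subproblems are projections of $x^k-\nabla f(x^k)/(2\Lambda)$, and (H1) and (H2) hold. Put $s^k=x^{k+1}-x^k$. Theorem 1 gives $m_k(x^{k+1})\le0$, whence

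$$f(x^{k+1})\le f(x^k)+m_k(x^{k+1})-\tfrac\Lambda2\|s^k\|^2\le f(x^k)-\tfrac\Lambda2\|s^k\|^2 .$$

Since $x^{k+1}$ is a local minimizer of $m_k$ on $\Omega$, we have $\nabla m_k(x^{k+1})^Td\ge0$ for all $d\in\mathcal T(x^{k+1})$. Also,

$$\|\nabla m_k(x^{k+1})-\nabla f(x^{k+1})\|\le3\Lambda\|s^k\|.$$

So we may stop as soon as $3\Lambda\|s^k\|\le\varepsilon$. Every earlier iteration decreases $f$ by more than $\varepsilon^2/(18\Lambda)$. □

This is the usual order of gradient complexity in smooth nonconvex optimization, which gives quantitative support to the comparison with nonlinear programming made in [17].

For convex objectives the dependence on $\varepsilon$ improves exponentially. The next theorem needs neither uniqueness of solutions nor exact minimization of $f$. We work in exact real arithmetic.

**Theorem 3.** *Consider (1) with affine, nondegenerate constraints and convex $f$. Let $\Lambda\ge1$ be such that $C$ lies in the ball $\mathbb B=\{x\mid\|x\|\le\Lambda\}$, and such that on $\mathbb B$ the gradient $\nabla f$ is $\Lambda$-Lipschitz and has norm at most $\Lambda$. Let $x^0\in\Omega$ and $\varepsilon,\delta\in(0,1)$.*

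*There is a randomized method that, with probability at least $1-\delta$, returns an $\varepsilon$-stationary point $\hat x$ with $f(\hat x)\le f(x^0)+\varepsilon$. Its numbers of evaluations of $f$ and $\nabla f$, of projections onto polytopes $F(W)$, and of further arithmetic operations are polynomial in $n$, $m$ and $\log(\Lambda/(\varepsilon\delta))$.*

*Proof.* Set

$$\sigma=\frac{\varepsilon}{8\Lambda^2},\qquad\eta=\frac{\delta}{n2^m}\Big(\frac{\sigma}{144\,n\Lambda^2}\Big)^n\le\sigma .$$

Draw $w$ uniformly from the ball of radius $\sigma$ centered at the origin, and let

$$\tilde f(x)=f(x)+\tfrac\sigma2\|x\|^2+w^Tx.$$

On $\mathbb B$ we have $|\tilde f-f|\le\varepsilon/4$ and $\|\nabla\tilde f-\nabla f\|\le\varepsilon/4$. Moreover, $\nabla\tilde f$ is $2\Lambda$-Lipschitz there and has norm at most $2\Lambda$.

Theorem 1 applies to $\tilde f$, and the decisions of Algorithm 1 depend only on supports. We show that, with probability at least $1-\delta$, these supports can be read off approximate solutions.

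For $F(W)\ne\emptyset$, let $\Pi_W$ be the projection onto $F(W)$, let $x_W$ minimize $\tilde f$ over $F(W)$, and put $y_W=x_W-\nabla\tilde f(x_W)$. Then $x_W=\Pi_W(y_W)$ and $\|y_W\|\le3\Lambda$. Furthermore,

$$w=\Phi_W(y_W),\qquad\text{where}\quad\Phi_W(y)=(1-\sigma)\Pi_W(y)-y-\nabla f(\Pi_W(y)). \tag{6}$$

The map $\Phi_W$ does not depend on $w$ and is $3\Lambda$-Lipschitz.

For any $y$, the point $x=\Pi_W(y)$ is also the projection of $y$ onto an affine set. This set is obtained by imposing $h=0$ and $g_j=0$ for $j\in I_g(x)$, and by fixing all entries with $x_i\in\{0,l_i,u_i\}$. There are at most $2^m4^n$ such sets. The components of the projections onto them form a family of at most $n2^m4^n$ affine functions of $y$. Let $H$ be the union of the zero hyperplanes of the nonconstant ones, and define

$$T=\{y\mid\|y\|\le3\Lambda,\ \operatorname{dist}(y,H)\le\eta\}.$$

The volume of $T$ is at most $n2^m4^n\eta(6\Lambda)^n$, and the ball of radius $\sigma$ has volume at least $(\sigma/n)^n$. By (6), the probability that $y_W\in T$ for some $W$ is at most

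$$2^n(3\Lambda)^n\cdot n2^m4^n\eta(6\Lambda)^n\cdot(n/\sigma)^n=\delta .$$

Assume from now on that no $y_W$ lies in $T$. On the closed ball of radius $\eta$ around $y_W$, each function in our finite family is identically zero or bounded away from zero. Each component of $\Pi_W$ is continuous and agrees at every point with one of these functions. By connectedness, it vanishes everywhere or nowhere on that ball. Hence

$$\|\hat y-y_W\|\le\eta\quad\Longrightarrow\quad V(\Pi_W(\hat y))=V(x_W). \tag{7}$$

To compute such a $\hat y$, note that $x_W$ minimizes $\tilde f+2\Lambda\operatorname{dist}(\cdot,F(W))$ over $\mathbb B$. This function is $\sigma$-strongly convex and $4\Lambda$-Lipschitz on $\mathbb B$, and a subgradient costs one gradient and one projection. The ellipsoid method minimizes it to accuracy $\gamma$ in $O(n^2\log(\Lambda^2/\gamma))$ iterations [18]. Taking $\gamma=\frac\sigma2(\eta/(3\Lambda))^2$ gives $x'\in\mathbb B$ with $\|x'-x_W\|\le\eta/(3\Lambda)$. Then $\hat y=x'-\nabla\tilde f(x')$ satisfies $\|\hat y-y_W\|\le\eta$.

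By (7), we can simulate Algorithm 1 for $\tilde f$ at the stated cost. We stop after $K(\alpha,n)$ subproblems in any event. Let $W$ index the last subproblem, and return $\hat x=\Pi_W(\hat y)$. It has the same support as $x_W$, and $\|\hat x-x_W\|\le\eta$.

By Lemma 1, the points of $\Omega$ near $\hat x$ lie in $F(W)$. The projection inequality therefore gives $(\hat x-\hat y)^Td\ge0$ for all $d\in\mathcal T(\hat x)$. Since $x_W-y_W=\nabla\tilde f(x_W)$,

$$\|(\hat x-\hat y)-\nabla f(\hat x)\|\le2\eta+\varepsilon/4+\Lambda\eta\le\varepsilon ,$$

so $\hat x$ is $\varepsilon$-stationary. Finally, $\tilde f(x_W)\le\tilde f(x^0)$ yields

$$f(\hat x)\le f(x^0)+\varepsilon/2+\Lambda\eta\le f(x^0)+\varepsilon.\qquad\square$$

## 5 Strength of the results

The convergence theory in [17] replaces linear independence by MPCaC-RCRCQ. It is natural to ask whether this can be done here. Recall that MPCaC-MFCQ and MPCaC-CRCQ are the Mangasarian–Fromovitz and constant rank conditions for the tightened problem [9]. The latter implies MPCaC-RCRCQ. Even both together are not enough.

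**Theorem 4.** *Fix $\varepsilon\in[0,1)$. Given a feasible point of (1), it is NP-hard to compute an $\varepsilon$-stationary point, and in particular a local minimizer. This remains true when $C$ is a polytope, $f$ is quadratic with $\nabla^2f=I$, and MPCaC-MFCQ and MPCaC-CRCQ hold at every feasible point.*

*Proof.* We reduce from the NP-complete problem of deciding whether a graph on $[\nu]$ has a vertex cover of size at most $k$, where $1\le k<\nu$ [11]. The variables are $x=(z_0,z_1,\dots,z_\nu,t)$, and we abbreviate $\tau=t-1$. Take $\alpha=k+2$ and the constraints

$$0\le\tau\le1,\qquad-\tau\le z_i\le1\quad(0\le i\le\nu),\qquad z_0-z_a-z_b\le\tau\quad\text{for every edge }ab .$$

The point $x^0=(0,\dots,0,1)$ is feasible. Since $t\ne0$ on $C$, the segment from $x^0$ to any feasible point is feasible.

MPCaC-CRCQ holds because the constraints are affine. The point $s=(0,\dots,0,3/2)$ satisfies all inequalities strictly, and for feasible $x$ the direction $s-x$ vanishes on the zero entries of $x$. This gives MPCaC-MFCQ.

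With $d=x-x^0=(z,\tau)$, define

$$f(x)=\psi(d)+\tfrac12\|d\|^2,\qquad\psi(d)=-(2k+1)z_0+\sum_{i=1}^\nu z_i+(2k+2\nu+3)\tau .$$

Suppose that $S$ is a cover with $|S|\le k$. For $d=(1,1_S,0)$, the point $x^0+d$ is feasible and $\psi(d)\le-(k+1)\le-\|d\|$. So $x^0$ is not $\varepsilon$-stationary.

Suppose now that there is no such cover, and let $x$ be feasible. If $z_0\ne0$, at most $k$ of $z_1,\dots,z_\nu$ are nonzero, so some edge has $z_a=z_b=0$. Thus $|z_0|\le\tau$ in all cases. Also, $z_i\ge|z_i|-2\tau$ for every $i$. It follows that

$$\psi(d)\ge\sum_{i=1}^\nu|z_i|+2\tau\ge\|d\| .$$

If $x\ne x^0$, then $-d\in\mathcal T(x)$ and $\nabla f(x)^T(-d)\le-\|d\|$. So $x$ is not $\varepsilon$-stationary.

An $\varepsilon$-stationary point exists because $\Omega$ is compact. We have shown that any such point equals $x^0$ if and only if there is no cover of size at most $k$. □

One may also ask for a stronger conclusion. For problems without side constraints, Beck and Eldar [2] call a feasible $x$ a *coordinate-wise minimum* if one of the following holds:

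- $\|x\|_0<\alpha$ and $f(x)\le f(x+te_j)$ for all $j$ and $t$;
- $\|x\|_0=\alpha$ and $f(x)\le f(x-x_ie_i+te_j)$ for all $i\in V(x)$, all $j$ and all $t$.

For convex $f$, such points are local minimizers that also resist single exchanges. A short reduction shows that finding them is as hard as any problem in the local search class PLS [10].

**Theorem 5.** *Computing a coordinate-wise minimum is PLS-hard, even without side constraints and for a strictly convex quadratic with condition number at most $9/8$.*

*Proof.* Consider a graph with $n=2\alpha$ vertices and nonnegative integer edge weights. Finding a set of $\alpha$ vertices whose cut weight cannot be decreased by a single swap is PLS-complete [21]. Let $Q$ be the weighted Laplacian, so that the cut weight of $S$ is $1_S^TQ1_S$. Put $R=1+\sum_{i,j}|Q_{ij}|$, $\theta=1/(8\alpha R^2)$, and

$$f(x)=\tfrac12\|x-1_{[n]}\|^2+\tfrac\theta2x^TQx .$$

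The condition number is at most $1+\theta R\le9/8$.

Let $x$ be a coordinate-wise minimum with support $S$. The partial derivatives on $S$ vanish, so $(I+\theta Q_{SS})x_S$ is the all-ones vector. Hence $\|x\|\le\sqrt\alpha$ and $\|x-1_S\|\le\theta R\sqrt\alpha$. For $j\notin S$ we have $\partial_jf(x)=-1+\theta(Qx)_j\ne0$, which forces $|S|=\alpha$.

Take $i\in S$ and $j\notin S$, and set $x'=x-x_ie_i+x_ie_j$ and $S'=(S\setminus\{i\})\cup\{j\}$. The first term of $f$ is the same at $x$ and $x'$, so $x^TQx\le x'^TQx'$. These two numbers differ from the cut weights of $S$ and $S'$, respectively, by at most $2\theta R^2\alpha=1/4$. Cut weights are integers, so the swap does not decrease the cut weight. □

## 6 Conclusions

For strongly convex MPCaC with nondegenerate convex constraints, any feasible point can be improved to a local minimizer with $O(\alpha\log n)$ convex programs in the original variable. The same method handles discarded constraints, and it yields complexity bounds for approximate B-stationarity with nonconvex objectives. Unless P = NP, the polynomial bound does not survive replacing nondegeneracy by the Mangasarian–Fromovitz and constant rank conditions. Unless every problem in PLS is solvable in polynomial time, it does not extend to coordinate-wise minima.

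We give no estimate of the distance to the global optimal value, and our results require convex side constraints and a single cardinality constraint. With several cardinality constraints, as in [5, 6], one block may be full while another still admits descent, and Lemma 1 no longer applies. We do not know whether a polynomial bound exists for two blocks. We also do not know whether exact local minimizers can be found in polynomial time for nondegenerate constraints and a convex quadratic objective with singular Hessian.
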